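\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=\upshape(\roman*),leftmargin=*}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\trans}{^\top}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\mathbf y}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\title{\bf Tensor-BEKK in High Dimensions: Asymptotic Normality of the QMLE with Diverging Mode Dimensions}
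\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor-valued time series can have many more entries per period than it has periods. The Tensor-BEKK (T-BEKK) model of Gong and Jiang describes the conditional covariance of such a series with few parameters, but their central limit theorem for the quasi-maximum likelihood estimator (QMLE) holds all mode dimensions fixed. We let these dimensions diverge. Let $T$ be the sample size, $d$ the number of entries and $p$ the number of parameters. For Gaussian innovations, balanced modes and $T\le d^2$, and under explicit conditions on the coefficients, the global QMLE is asymptotically normal in every direction once $T$ and $Td/p^2$ exceed a power of $\log d$. The restriction on $Td/p^2$ is sharp up to logarithmic factors, in the sense that normality of a smooth functional fails beyond it. For tensors with four or more equal modes, a polylogarithmic number of periods is enough. Up to logarithmic factors, normalized mode-$k$ coefficients are estimated at rate $\sqrt{Td/d_k}$ and spillover intensities at rate $\sqrt{Td}$. The overall size of the ARCH effect has the exact rate $\sqrt{T\log d}$ and an explicit limiting variance. No sparsity is imposed, and Hessian-based standard errors remain valid.
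\end{abstract}

\noindent\textbf{Keywords:} BEKK model; diverging dimension; Kronecker product; random coefficient autoregression; volatility spillover.

\section{Introduction}

Returns that are sorted by several characteristics at once form an array whose size is the product of the numbers of categories. Refining each classification only slightly multiplies the number of series, while the length of the sample stays the same. A volatility model for such data should therefore come with an inference theory in which the cross-section may be larger than the sample.

\citet{gong} proposed the T-BEKK model for this type of data. It is the BEKK recursion of \citet{ek} with three coefficient matrices that are Kronecker products over the modes of the tensor. Their main limit theorem (Theorem~3.6) gives $\sqrt T$-asymptotic normality of the Gaussian QMLE when the mode dimensions are fixed. The likelihood theory for vector BEKK models \citep{cl,hp,abz} and for matrix GARCH models \citep{yu} is of the same kind. These results do not say how long the sample must be relative to the tensor, and they do not show whether the Kronecker structure improves the rate of convergence.

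Work that allows the dimension to grow falls into two groups. The first deals with dynamic volatility under other forms of structure. \citet{pakel} replace the full likelihood by a composite likelihood, and \citet{dz} study sample covariance matrices under scalar BEKK dynamics. \citet{clz} give error bounds for a penalized least squares estimator of sparse BEKK-ARCH models, and \citet{bd} treat factor GARCH models. The second group deals with Kronecker covariances that do not vary over time. For independent tensor normal data, \citet{franks} bound the error of the maximum likelihood estimator, and \citet{hc} lower the required sample size. \citet{mh} show that a growing tensor can make estimation easier, and \citet{hlt} prove central limit theorems for large Kronecker correlation matrices. We know of no limit distribution for the full likelihood estimator of a BEKK model with a diverging number of dynamic parameters.

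This paper supplies one for T-BEKK, and makes three contributions.

The first and main contribution is a central limit theorem for the global QMLE with diverging mode dimensions (Theorem~\ref{th:an}). Up to logarithmic factors, it requires $p^2\ll Td$. This is the condition of \citet{portnoy} for exponential families, with the number of observed entries in place of the sample size. For an order-$m$ tensor with all mode dimensions equal to $n$, it reads as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Order & Entries $d$ & Parameters $p$ & Periods needed, up to powers of $\log n$\\
\midrule
$m=2$ & $n^2$ & $\asymp n^2$ & $n^2$\\
$m=3$ & $n^3$ & $\asymp n^2$ & $n$\\
$m\ge4$ & $n^m$ & $\asymp n^2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
For $m\ge3$ the sample may thus be much shorter than the parameter vector. Theorem~\ref{th:sharp} shows that normal inference does break down when $p^2/(Td)$ diverges.

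Second, we find that the parameters converge at two different rates. The information about all but one of them is of order $Td$, up to logarithmic factors. The exception is the overall scale of the ARCH matrix, for which the information is of order $T\log d$ with an explicit constant.

Third, we justify standard errors computed from the observed Hessian. They give confidence intervals for mode-specific coefficients and spillover intensities that shrink as the tensor grows.

The gain in dimension has a price, and our theorem does not contain that of \citet{gong} as a special case. We assume Gaussian innovations and a twelfth-moment stability condition. We also impose two conditions on the GARCH matrix and the bound $T\le d^2$, and we leave the first $\lceil\log^2d\rceil$ terms out of the likelihood.

The proof writes the process as an autoregression with random scalar coefficients. This representation is due to \citet{pw} for BEKK-ARCH processes; see also \citet{mp}. Given the random coefficients, the whole sample is Gaussian. We show that the Hessian concentrates around its conditional mean at a rate governed by $Td$, although time averaging alone gives only the rate $T^{-1/2}$. We also show that the score is a conditionally centered quadratic form plus a remainder whose whole norm is no larger than a single coordinate of that form, up to logarithmic factors. Together these two facts allow $p$ to exceed $T$.

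Section~\ref{sec:model} sets up the model and treats stationarity and identification. Section~\ref{sec:qmle} contains the asymptotic theory, Section~\ref{sec:spill} applies it to spillovers, and Section~\ref{sec:concl} concludes. The proofs are in the Supplementary Material at the end of the paper.

\medskip\noindent\textit{Notation.}
The Euclidean and spectral norms are both written $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\rho(\cdot)$ is the spectral radius. For $n\times n$ matrices we use the normalized inner product $\langle M,M'\rangle=\Tr(M\trans M')/n$ and its norm $|M|=\|M\|_F/\sqrt n$. The order $m\ge2$ and a constant $\kappa>2$ are fixed. Everything else varies along a sequence with $d\to\infty$. We put
\[
d=\prod_kd_k,\quad d_{-k}=d/d_k,\quad\bar d=\max_kd_k,\quad N=Td,\quad\lambda=\log d,\quad L=\lceil\lambda^2\rceil .
\]
The letters $c,C,K$ denote positive constants that depend only on $(m,\kappa)$ and may change from line to line. The relation $X\lesssim Y$ means that $X\le\lambda^KY$ for large $d$. For random quantities it is asserted with probability tending to one, unless an event is specified.

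\section{The T-BEKK model in high dimensions}\label{sec:model}

\subsection{Model specification}
Let $x_t\in\R^d$ be the vectorization of a $d_1\times\cdots\times d_m$ tensor. By a \emph{Kronecker product} we always mean a matrix $M_m\otimes\cdots\otimes M_1$ with $M_k\in\R^{d_k\times d_k}$. The T-BEKK model is
\begin{equation}\label{eq:model}
x_t=H_t^{1/2}\eta_t,\qquad H_t=\Omega+Ax_{t-1}x_{t-1}\trans A\trans+BH_{t-1}B\trans,
\end{equation}
where $\Omega$, $A$ and $B$ are Kronecker products, the factors of $\Omega$ are positive definite, and the $\eta_t$ are i.i.d.\ and independent of the past. The number of free parameters is
\[
p=\sum_{k}\{2d_k^2+d_k(d_k+1)/2\}-3(m-1)\asymp\bar d^{\,2}.
\]
The parameter space $\Theta_\kappa$ consists of the Kronecker triples $\theta=(\Omega,A,B)$ with
\[
\kappa^{-1}I\preceq\Omega\preceq\kappa I,\quad
\kappa^{-1}\le|A|\le\kappa,\quad\|A\|\|A^{-1}\|\le\kappa,\quad
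\kappa^{-1}\le|B|\le\|B\|\le1-\kappa^{-1}.
\]
The true value is $\theta_0=(\Omega_0,A_0,B_0)$. Iteration of \eqref{eq:model} gives
\begin{equation}\label{eq:H}
H_t(\theta)=\Sigma+\sum_{j\ge1}(B^{j-1}Ax_{t-j})(B^{j-1}Ax_{t-j})\trans,\qquad
\Sigma=\Sigma(\theta)=\sum_{j\ge0}B^j\Omega(B^j)\trans .
\end{equation}
We write $\Sigma_0=\Sigma(\theta_0)$. On $\Theta_\kappa$ we have $\kappa^{-1}I\preceq\Sigma\preceq\kappa^2I$ and $\Omega=\Sigma-B\Sigma B\trans$.

\subsection{Stationarity}
Let $\xi_{t,j}\sim\mathcal N(0,1)$ and $z_t\sim\mathcal N(0,I_d)$, for $t\in\mathbb Z$ and $j\ge1$, be mutually independent. Define the random impulse responses
\[
R_{t,t}=I,\qquad R_{t,t'}=\sum_{j=1}^{t-t'}\xi_{t,j}B_0^{j-1}A_0R_{t-j,t'}\quad(t>t').
\]

\begin{assumption}\label{as:stat}
The innovations are $\mathcal N(0,I_d)$ and $\theta_0\in\Theta_{\kappa/2}$. Moreover, $\rho(A_0\otimes A_0+B_0\otimes B_0)<1$, and $\E\|R_{j,0}\|^{12}\le\kappa(1-\kappa^{-1})^j$ for all $j\ge0$.
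\end{assumption}

The last requirement is a twelfth-moment condition that is uniform in the dimension. Part (ii) of the next result gives a criterion for it.

\begin{proposition}\label{pr:stat}
\begin{enumerate}
\item Under Assumption~\ref{as:stat}, the stationary T-BEKK process has the law of $x_t=\sum_{t'\le t}R_{t,t'}\Sigma_0^{1/2}z_{t'}$, which solves
\begin{equation}\label{eq:rca}
x_t=\sum_{j\ge1}\xi_{t,j}B_0^{j-1}A_0x_{t-j}+\Sigma_0^{1/2}z_t .
\end{equation}
\item If $\gamma=\E(\|A_0\||\xi_{1,1}|+\|B_0\|)^{12}<1$, then $\E\|R_{j,0}\|^{12}\le\gamma^j$ for all $j$, and $\rho(A_0\otimes A_0+B_0\otimes B_0)<1$.
\end{enumerate}
\end{proposition}

\subsection{Identification}
A normalization through single entries is inconvenient for large factors, so we state the theory in coordinates centered at $\theta_0$. Section~\ref{sec:spill} translates it to ratios of entries. For $M\in\{\Omega,A,B\}$, write $M_0=\bigotimes_kM_{k0}$ with $|M_{k0}|=|M_0|^{1/m}$. Every Kronecker product with $\langle M,M_0\rangle>0$ has a unique representation
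\begin{equation}\label{eq:chart}
M=e^{a_M}\bigotimes_k\frac{M_{k0}+h_k^M}{(1+|h_k^M|^2/|M_{k0}|^2)^{1/2}},\qquad\langle h_k^M,M_{k0}\rangle=0,
\end{equation}
where $h_k^\Omega$ is symmetric. We identify $\theta$ with $(a,\vt)\in\R^p$, where
\[
a=a_A=\log(|A|/|A_0|),\qquad\vt=\big(a_\Omega,a_B,(h_k^\Omega,h_k^A,h_k^B)_{k\le m}\big).
\]
Thus $\theta_0=0$. The space of $\vt$ has the Euclidean norm $|\vt|^2=a_\Omega^2+a_B^2+\sum_{k,M}|h_k^M|^2$, and gradients and Hessians refer to an orthonormal basis. We also use $\|\vt\|_\infty$, the maximum of $|a_\Omega|$, $|a_B|$ and the spectral norms $\|h_k^M\|$. The two norms satisfy $c|\vt|\le\|\vt\|_\infty\le\bar d^{\,1/2}|\vt|$.

In \eqref{eq:rca}, a rescaling of $A$ or $B$ can be absorbed by the unobserved coefficients $\xi_{t,j}$. The following condition lets $\Sigma_0$ reveal the scale of $B$.

\begin{assumption}\label{as:id}
For all Kronecker products $M$ and $M'$, $|B_0\Sigma_0B_0\trans-M-M'|\ge\kappa^{-1}$.
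\end{assumption}

This requires heterogeneous persistence in at least two modes, and it excludes a scalar $B_0$. Define
\[
\varrho(\theta)^2=|\Sigma-\Sigma_0|^2+\varrho_1^2+\varrho_2^2,\qquad
\varrho_j=\min_{\zeta\in\R}|B_0^{j-1}A_0-\zeta B^{j-1}A| .
\]

\begin{proposition}\label{pr:id}
Let Assumptions~\ref{as:stat} and~\ref{as:id} hold, and let $\theta\in\Theta_{\kappa^3}$ satisfy $\varrho(\theta)\le c$. After a change of the signs of $A$ and $B$ if necessary, $\theta$ has coordinates $(a,\vt)$ with $|\vt|\le C\varrho(\theta)$.
\end{proposition}

The discrepancy $\varrho$ does not depend on $a$. This is the origin of the two rates below.

\section{QMLE and asymptotic theory}\label{sec:qmle}

\subsection{Gaussian quasi-maximum likelihood estimation}
We observe $x_{1-L},\dots,x_T$. Let $\widetilde H_t(\theta)$ follow the recursion in \eqref{eq:model}, started from $x_{-L}=0$ and $\widetilde H_{-L}=I$. The QMLE $\widehat\theta=(\widehat a,\widehat\vt)$ is any measurable global minimizer over $\Theta_\kappa$ of
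\[
\widetilde L_T(\theta)=\frac1T\sum_{t=1}^T\big\{\log\det\widetilde H_t(\theta)+x_t\trans\widetilde H_t(\theta)^{-1}x_t\big\}.
\]
The unidentified signs are chosen so that $\langle\widehat A,A_0\rangle\ge0$ and $\langle\widehat B,B_0\rangle\ge0$. This is the criterion of \citet{gong}, except that the first $L$ observations only start the recursion. The reason for the change is that an incorrectly initialized term can distort $T\widetilde L_T$ by an amount of order $d$, whereas the score fluctuates on the scale $\sqrt{Td}$. We make no claim about the untrimmed criterion.

\subsection{Regularity conditions}

\begin{assumption}\label{as:pers}
There is a $\beta\in[\kappa^{-1},1-\kappa^{-1}]$ such that $\lambda^{-\kappa}\beta^j\le|B_0^j|\le\|B_0^j\|\le\lambda^\kappa\beta^j$ for $0\le j\le L$.
\end{assumption}

\begin{assumption}\label{as:dim}
The dimensions satisfy $\bar d^{\,2}\le\kappa d$, $\lambda^{K_*}\le T\le d^2$ and $p^2\le\lambda N$. Here $K_*$ is a sufficiently large constant that depends only on $(m,\kappa)$.
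\end{assumption}

Assumption~\ref{as:pers} says that the highest level of persistence is shared by a non-negligible part of the cross-section. The first part of Assumption~\ref{as:dim} says that no mode is much larger than the product of the others. We call Assumptions~\ref{as:stat}, \ref{as:id}, \ref{as:pers} and~\ref{as:dim} the \emph{standing assumptions}. They allow dense factors, as the next example shows.

\begin{proposition}\label{pr:ex}
Let $\Omega_0=I$, and let $B_0$ be a Kronecker product of symmetric matrices. Suppose that the spectrum of the $k$th factor is a fixed finite subset of $(0,1)$, with at least three points for $k=1,2$, and that each multiplicity is at least a fixed fraction of $d_k$. Let $A_0$ be any Kronecker product with bounded condition number and a fixed, sufficiently small spectral norm. Then Assumptions~\ref{as:stat}, \ref{as:id} and~\ref{as:pers} hold for some $\kappa$.
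\end{proposition}

\subsection{Consistency and asymptotic normality}

\begin{theorem}\label{th:rate}
Under the standing assumptions, $|\widehat a|\lesssim T^{-1/2}$ and $\|\widehat\vt\|_\infty\lesssim(p/N)^{1/2}$. In particular,
\[
\|\widehat\Omega-\Omega_0\|+\|e^{-\widehat a}\widehat A-A_0\|+\|\widehat B-B_0\|\lesssim\bar d/\sqrt{Td}.
\]
\end{theorem}

Let $\Delta=\diag(1,\sqrt d\,I_{p-1})$, and let $\cJ_0$ be the expected Hessian, with entries
\begin{equation}\label{eq:J}
(\cJ_0)_{ij}=\E\Tr\Big\{H_t^{-1}\frac{\partial H_t}{\partial\theta_i}H_t^{-1}\frac{\partial H_t}{\partial\theta_j}\Big\}\Big|_{\theta=\theta_0}.
\end{equation}
For Gaussian innovations the sandwich covariance of \citet{gong} equals $2\cJ_0^{-1}$, the inverse Fisher information.

\begin{theorem}\label{th:an}
Suppose that the standing assumptions hold and that
\begin{equation}\label{eq:cond}
p^2(\log d)^{K_*}\le Td .
\end{equation}
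\begin{enumerate}
\item The eigenvalues of $\Delta^{-1}\cJ_0\Delta^{-1}$ lie in $[\lambda^{-K},\lambda^K]$. For every deterministic sequence of nonzero vectors $w\in\R^p$,
\[
\frac{\sqrt T\,w\trans(\widehat\theta-\theta_0)}{(2w\trans\cJ_0^{-1}w)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
\]
\item The scale of the ARCH matrix satisfies
\[
\Big\{\frac{T\log d}{\log(1/\beta)}\Big\}^{1/2}\log\frac{\|\widehat A\|_F}{\|A_0\|_F}\xrightarrow{d}\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

Positive definiteness of $\cJ_0$ is a conclusion here and not a hypothesis. The constant in part (ii) has a simple meaning. The $j$th rank-one term of \eqref{eq:H} has size about $d\beta^{2j}$, so about $\log d/\{2\log(1/\beta)\}$ of these terms stand out from $\Sigma_0$. Each of them supplies one observation per period on the scale of $A$.

Let $\widehat\cJ_T$ be the Hessian of $\widetilde L_T$ at $\widehat\theta$.

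\begin{corollary}\label{co:var}
Under the standing assumptions, $\|\cJ_0^{-1/2}\widehat\cJ_T\cJ_0^{-1/2}-I\|\xrightarrow{p}0$. Hence $\widehat\cJ_T$ may replace $\cJ_0$ in Theorem~\ref{th:an}(i).
\end{corollary}

The next theorem shows that, for smooth functionals of the parameter, \eqref{eq:cond} can be weakened by logarithmic factors at most.

\begin{theorem}\label{th:sharp}
Let the standing assumptions hold, and let $f(\theta)=d^{-1}\log\det\Sigma(\theta)$. Under \eqref{eq:cond}, $\sqrt N\{f(\widehat\theta)-f(\theta_0)\}\xrightarrow{d}\mathcal N(0,2)$. If instead $p^2/N\to\infty$, then $\sqrt N\{f(\widehat\theta)-f(\theta_0)\}\xrightarrow{p}-\infty$.
\end{theorem}

The second case occurs, for example, for $n\times n\times n$ tensors with $T\asymp n/\sqrt{\log n}$.

\section{Mode-specific volatility spillover inference}\label{sec:spill}

Fix a mode $k$ and $M\in\{A,B\}$. We consider the two functionals
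\[
f_1(\theta)=\frac{(M_k)_{ij}}{(M_k)_{11}},\quad(i,j)\ne(1,1),\qquad
f_2(\theta)=\frac{\|\operatorname{off}(M_k)\|_F^2}{\|M_k\|_F^2},
\]
where $\operatorname{off}(\cdot)$ removes the diagonal. For $k\ge2$, $f_1$ is a coefficient in the normalization of \citet{gong}. The functional $f_2$ is their spillover intensity. Let
\[
\widehat\sigma_l^2=\frac2T\,\partial_\theta f_l(\widehat\theta)\trans\,\widehat\cJ_T^{-1}\,\partial_\theta f_l(\widehat\theta),\qquad l=1,2 .
\]
At an interior minimizer this expression is the same in every smooth coordinate system. It can therefore be computed without knowing $\theta_0$.

\begin{theorem}\label{th:spill}
Let the conditions of Theorem~\ref{th:an} hold. For $l=1$, suppose that $|(M_{k0})_{11}|\ge\kappa^{-1}$. For $l=2$, suppose that $\kappa^{-1}\le f_2(\theta_0)\le1-\kappa^{-1}$. Then
\[
\{f_l(\widehat\theta)-f_l(\theta_0)\}/\widehat\sigma_l\xrightarrow{d}\mathcal N(0,1).
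\]
With probability tending to one, $\sqrt{Td_{-k}}\,\widehat\sigma_1$ and $\sqrt{Td}\,\widehat\sigma_2$ lie in $[\lambda^{-K},\lambda^K]$.
\end{theorem}

Up to logarithmic factors, the $d_{-k}$ fibers along mode $k$ thus act as independent replications, although they share the same volatility shocks.

\section{Conclusion}\label{sec:concl}

We have shown that likelihood inference in the Gaussian T-BEKK model remains valid when the tensor has far more entries than the sample has periods. Apart from the scale of the ARCH matrix, precision is governed by the number $Td$ of observed entries. The normal approximation holds until $p^2$ reaches that number, up to logarithmic factors.

Several questions remain. The representation \eqref{eq:rca} relies on Gaussian innovations, so other distributions need a new argument. The bound $T\le d^2$ serves mainly to control the largest volatility in the sample, and we do not expect it to be necessary. The case of homogeneous persistence, which Assumption~\ref{as:id} excludes, is also open. So is the behavior of score and portmanteau tests in the present regime.

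\section*{Supplementary Material}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{pr:stat}]
(i) The series converges in $\mathbb L_{12}$, and the recursion for $R_{t,t'}$ gives \eqref{eq:rca}. Given all variables $\xi$ and $z$ dated before $t$, the vector $x_t$ is $\mathcal N(0,H_t(\theta_0))$ by \eqref{eq:H}. Hence $(x_t)$ is a stationary solution of \eqref{eq:model} with Gaussian innovations. The stationary law is unique when $\rho(A_0\otimes A_0+B_0\otimes B_0)<1$ \citep[Theorem~2.4]{bfs}.

(ii) Write $\alpha=\|A_0\|$ and $b=\|B_0\|$. Then $\|R_{j,0}\|\le r_j$, where $r_0=1$ and $r_j=\sum_{i=1}^j|\xi_{j,i}|\alpha b^{i-1}r_{j-i}$. Let $q_j=\sum_{i=1}^j\alpha b^{i-1}r_{j-i}$, so that $q_1=\alpha$ and $q_{j+1}=\alpha r_j+bq_j$. The ratio $r_j/q_j$ is a convex combination of the $|\xi_{j,i}|$ with weights determined by the past. Jensen's inequality gives $\E q_{j+1}^{12}\le\gamma\E q_j^{12}$, and then $\E r_j^{12}\le\E(\alpha\xi_{1,1})^{12}\gamma^{j-1}\le\gamma^j$. Finally, $\rho(A_0\otimes A_0+B_0\otimes B_0)\le\alpha^2+b^2\le\gamma^{1/6}$.
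\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:id}]
Let $\zeta_1,\zeta_2$ attain $\varrho_1,\varrho_2$. The norms $|A|$, $|BA|$, $|A_0|$ and $|B_0A_0|$ lie in $[c,C]$. Hence so do $|\zeta_1|$ and $|\zeta_2|$ when $\varrho$ is small. The triangle inequality gives $|\{B_0-(\zeta_2/\zeta_1)B\}A_0|\le C\varrho$, so that $|B-\zeta B_0|\le C\varrho$ with $\zeta=\zeta_1/\zeta_2$. From $\Omega=\Sigma-B\Sigma B\trans$ we get
\[
|\Omega-\Omega_0-(1-\zeta^2)B_0\Sigma_0B_0\trans|\le C\varrho .
\]
Assumption~\ref{as:id} now forces $|1-\zeta^2|\le C\varrho$. After a change of signs, $|\Omega-\Omega_0|+|B-B_0|\le C\varrho$, which bounds $a_\Omega$ and $a_B$. Moreover, each of $\Omega,A,B$ makes an angle of at most $C\varrho$ with its true value. By \eqref{eq:chart}, the cosine of this angle is $\prod_k(1+|h_k^M|^2/|M_{k0}|^2)^{-1/2}$. This bounds the $h_k^M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
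Assumption~\ref{as:stat} follows from Proposition~\ref{pr:stat}(ii), and Assumption~\ref{as:pers} holds with $\beta=\|B_0\|$. After an orthogonal change of basis in each mode, $B_0$ is diagonal. Arrange the diagonal of $B_0\Sigma_0B_0\trans$ as a $d_1\times d_{-1}$ array. Its entries are $xy/(1-xy)$, where $x$ and $y$ are squared eigenvalues of the first factor and of the product of the other factors. Three distinct values of $x$ and three of $y$ give a row-rescaled Cauchy matrix, which is nonsingular. By the condition on multiplicities, the third singular value of the array is at least a fixed multiple of $\sqrt d$. The corresponding array for $M+M'$ has rank at most two, so Assumption~\ref{as:id} holds.
\end{proof}

\subsection{Conventions and auxiliary results}

From now on the standing assumptions hold and $x_t$ is given by \eqref{eq:rca}. The constants $K$ do not depend on $K_*$, which is chosen last. We write $\widetilde O(Y)$ for a term whose norm is $\lesssim Y$. A quantity is \emph{polynomially small} if it is at most $d^{-c}$, and \emph{negligible} if it is $O(d^{-k})$ for every $k$. Negligible additive terms are dropped. The subscript $\xi$ denotes conditioning on all the $\xi_{t,j}$. The \emph{past} at time $t$ consists of the variables $\xi$ and $z$ dated before $t$. The symbols $\nabla$ and $\partial_u$ denote the gradient and the directional derivative in $\vt$.

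Put $a_*=2\log\kappa$, so that $|\widehat a|\le a_*$, and
\[
\eps=(p/N)^{1/2},\qquad r=\eps+d^{-1/2},\qquad\omega=pN^{-1/2}+T^{-1/2}+d^{-1/2}.
\]
Assumption~\ref{as:dim} and $\bar d\ge d^{1/m}$ give
\begin{equation}\label{eq:num}
p\lesssim\min(d,\sqrt N),\quad\bar dr\lesssim1,\quad p\bar d\sqrt T\lesssim N,\quad
(\bar d^{\,1/2}+T^{1/6})r\le d^{-c}.
\end{equation}

We use three known inequalities.
\begin{enumerate}[label=(T\arabic*)]
\item For a standard Gaussian vector $z$ and a matrix $\mathbf M$, we have $|z\trans\mathbf Mz-\Tr\mathbf M|\le C(\sqrt x\|\mathbf M\|_F+x\|\mathbf M\|)$ with probability at least $1-2e^{-x}$ \citep{rv}. If $\mathbf M\succeq0$, this implies $z\trans\mathbf Mz\le2\Tr\mathbf M+Cx\|\mathbf M\|$.
\item If an $n_1\times n_2$ matrix $\mathbf Z$ has centered, jointly Gaussian entries and $q\ge2+\log(n_1+n_2)$, then $(\E\|\mathbf Z\|^q)^{2/q}\le Cq\max(\|\E\mathbf Z\mathbf Z\trans\|,\|\E\mathbf Z\trans\mathbf Z\|)$. This is the integrated form of \citet[Theorem~4.1.1]{tropp}.
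\item A nonzero polynomial $f\ge0$ of degree at most four in Gaussian variables satisfies $\PP(f\le x\E f)\le Cx^{1/4}$ \citep{cw}.
\end{enumerate}

\paragraph{Finite windows.}
Let $\xi_t=(\xi_{t,1},\dots,\xi_{t,L})\trans$. The \emph{window} at $t$ is $(\xi_{t'},z_{t'})_{t-L\le t'\le t}$. Restart the process at the beginning of the window, that is, set
\[
y_{t,j}=\sum_{t'=t-L}^{t-j}R_{t-j,t'}\Sigma_0^{1/2}z_{t'}\qquad(0\le j\le L),
\]
and stack these vectors in $\by_t$. Let $W_t(\theta)$ have columns $B^{j-1}Ay_{t,j}$, $1\le j\le L$. Then $y_{t,0}=W_t(\theta_0)\xi_t+\Sigma_0^{1/2}z_t$ exactly. Define
\[
H_t^\circ=\Sigma+W_tW_t\trans,\qquad
\ell_t=\log\det H_t^\circ+y_{t,0}\trans(H_t^\circ)^{-1}y_{t,0},\qquad
\cL=\sum_{t=1}^T\ell_t .
\]
Given the past, $y_{t,0}\sim\mathcal N(0,H_t^\circ(\theta_0))$. Hence the vectors $\partial_\theta\ell_t(\theta_0)$ are martingale differences with covariance $2\E\partial_\theta^2\ell_t(\theta_0)$.

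\begin{lemma}\label{le:window}
With probability tending to one, $T\widetilde L_T-\cL$ is uniformly negligible on $\Theta_\kappa$, and so are its first two derivatives on $\{|a|\le a_*,\|\vt\|_\infty\le c\}$. Also, $\cJ_0-\E\partial_\theta^2\ell_t(\theta_0)$ is negligible.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:stat}, $x_{t-j}-y_{t,j}$ has $\mathbb L_{12}$ norm at most $C\sqrt d\,e^{-c(L-j)}$. Lag $j$ enters $H_t$, $\widetilde H_t$, $H_t^\circ$ and their first two derivatives with coefficients of norm at most $d^Ce^{-cj}$. For $t\ge1$, the initial values have coefficients of norm at most $d^Ce^{-cL}$. The suprema over $\theta$ of the differences between the three matrices, and between their derivatives, are therefore at most $d^Ce^{-cL}$ in $\mathbb L_6$. The suprema of the matrices and derivatives themselves are at most $d^C$ in $\mathbb L_6$, and the three matrices are $\succeq\kappa^{-1}I$. Markov's inequality gives the first claim. The matrix $\E\partial_\theta^2\ell_t(\theta_0)$ is \eqref{eq:J} with $H_t^\circ$ in place of $H_t$, so H\"older's inequality gives the second.
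\end{proof}

We may thus work with $\cL$. Let $v_t=1+\|\Cov_\xi(\by_t)\|$. Bounding a block matrix by the sum of the norms of its blocks gives $\E v_t^6\lesssim1$. Let $\mathcal B_t$ be the event that all coefficients $\xi$ in the window are at most $\lambda$ in absolute value. Its complement has negligible probability. On $\mathcal B_t$, the autoregression recovers the $z$'s of the window from $\by_t$ through a matrix of norm $\lesssim1$. Hence $\Cov_\xi(\by_t)\succeq\lambda^{-K}I$ on $\mathcal B_t$. Consequently, if $\mu=\sum_jE_jy_{t,j}$ with $\xi$-measurable matrices $E_j$, then on $\mathcal B_t$ and for each $j$,
\begin{equation}\label{eq:small}
\E_\xi e^{-c\|\mu\|^2}=\det\{I+2c\Cov_\xi(\mu)\}^{-1/2}
\le\exp\Big[-\lambda^{-K}\sum_i\min\{1,\sigma_i(E_j)^2\}\Big],
\end{equation}
where the $\sigma_i$ are singular values.

\begin{lemma}\label{le:avg}
Let $\Phi_t$ be a function of the window at $t$, with values in matrices of dimensions at most $d^C$. Then
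\[
\E\Big\|\sum_t(\Phi_t-\E\Phi_t)\Big\|^2\lesssim\sum_t\E\|\Phi_t\|^2,\qquad
\E\Big\|\sum_t(\Phi_t-\E_\xi\Phi_t)\Big\|^2\lesssim\sum_t\E\|\Phi_t-\E_\xi\Phi_t\|^2 .
\]
\end{lemma}
\begin{proof}
Split the sum into residue classes modulo $L+1$. Within a class the terms are independent, both unconditionally and given $\xi$. Symmetrize with Gaussian multipliers and apply (T2) given the terms.
\end{proof}

When $\Phi_t$ depends on $a$, we obtain bounds uniform in $|a|\le a_*$ by applying the lemma to $\Phi_t$ and $\partial_a\Phi_t$. This uses $\sup_a\|f(a)\|\le\|f(0)\|+\int_{-a_*}^{a_*}\|f'(a)\|\,da$.

\paragraph{The criterion as a function of a Gram matrix.}
Let $V_0=I$ and $V_j=\beta^{1-j}e^{-a}B^{j-1}A$ for $1\le j\le L$, and put $U_{ij}=V_i\trans\Sigma^{-1}V_j$. These matrices depend on $\vt$ only.

\begin{lemma}\label{le:schatten}
Let $|\vt|\lesssim r$, and let $U$ be one of $\Sigma$, $\Sigma^{-1}$, $V_j$, $U_{ij}$. For $l\le4$, the derivative $U'=\partial_{u_1}\cdots\partial_{u_l}U$ satisfies
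\[
\|U'\|\lesssim\prod_{i}\|u_i\|_\infty,\quad
\|U'\|_F\lesssim\sqrt d\,|u_1|\prod_{i>1}\|u_i\|_\infty,\quad
\|U'\|_*\lesssim d\,|u_1||u_2|\prod_{i>2}\|u_i\|_\infty,
\]
for $l\ge0$, $l\ge1$ and $l\ge2$, respectively.
\end{lemma}
\begin{proof}
The norm $\|B-B_0\|$ is polynomially small. Expanding $\{B_0+(B-B_0)\}^j$ and using Assumption~\ref{as:pers} gives $\|B^j\|\le\lambda^\kappa(\beta+\lambda^\kappa\|B-B_0\|)^j\lesssim\beta^j$ for $j\le L$. By the product rule, $U'$ is a sum of products. In each product, every direction $u_i$ occurs once. It occurs either in a scalar factor that is bounded in terms of $|u_i|$, or through a matrix $I\otimes h\otimes I$, where $h$ is a block of $u_i$. That matrix has spectral norm $\|h\|$ and Frobenius norm $\sqrt d\,|h|$. The products of the spectral norms of the remaining factors have a sum $\lesssim1$. For $V_j$ this follows from the bound on $\|B^j\|$, and for $\Sigma^{\pm1}$ from $\|B\|\le1-\kappa^{-1}$. H\"older's inequality for Schatten norms finishes the proof.
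\end{proof}

Let $X_t$ have columns $V_jy_{t,j}$, $1\le j\le L$, and let $D=e^a\sqrt d\diag(1,\beta,\dots,\beta^{L-1})$. Then $W_t=X_tD/\sqrt d$. Define
\[
G_t(\vt)=\big(d^{-1}y_{t,i}\trans U_{ij}y_{t,j}\big)_{0\le i,j\le L}
=\begin{pmatrix}G_{00}&g\trans\\g&\Gamma\end{pmatrix}.
\]
Without an argument, $G_t$ and its derivatives are evaluated at $\vt=0$. With $P=(\Gamma+D^{-2})^{-1}$, the Woodbury identity gives
\begin{equation}\label{eq:F}
\ell_t=\log\det\Sigma+d\,F_a\{G_t(\vt)\},\qquad
F_a(G)=G_{00}-g\trans Pg+d^{-1}\log\det(I+D\Gamma D).
\end{equation}
Set
\[
Y=PD^{-1},\quad Q=(I+D\Gamma D)^{-1},\quad\phi=Pg,\quad\psi=(1,-\phi\trans)\trans,\quad\zeta=\sqrt d\,D^{-1}\phi .
\]
Then $0\preceq Q\preceq I$, $YY\trans\preceq P$ and $\|\phi\|\le C\|\zeta\|$. Also $\zeta=W_t\trans(H_t^\circ)^{-1}y_{t,0}$ and $I-Q=W_t\trans(H_t^\circ)^{-1}W_t$.

Let $E$ be a symmetric perturbation of $G$. Write $E_\Gamma$ for its lower right block and $(E\psi)_+$ for the last $L$ entries of $E\psi$. With a prime denoting the derivative in direction $E$, direct differentiation gives
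\begin{equation}\label{eq:rules}
\begin{gathered}
F_a'[E]=\psi\trans E\psi+d^{-1}\Tr(PE_\Gamma),\qquad d\,\partial_aF_a=2\Tr(I-Q)-2\|\zeta\|^2,\\
P'=-PE_\Gamma P,\qquad Y'=-PE_\Gamma Y,\qquad Q'=-Y\trans E_\Gamma Y,\\
\phi'=P(E\psi)_+,\qquad\zeta'=\sqrt d\,Y\trans(E\psi)_+,\\
\partial_aP=2YY\trans,\qquad\partial_aY=Y(2Q-I),\qquad\partial_aQ=2Q(Q-I),\\
\partial_a\phi=2Y\zeta/\sqrt d,\qquad\partial_a\zeta=(2Q-I)\zeta .
\end{gathered}
\end{equation}

\begin{lemma}\label{le:F}
Let $|a|\le a_*$. Suppose that $\Gamma\succeq\lambda^{-K}I$ and $\|\zeta\|\lesssim1$ at $G$.
\begin{enumerate}
\item At $G$, $|\partial_a^iF_a|\lesssim d^{-1}$ and $\|\partial_a^iF_a'\|\lesssim d^{-1/2}$ for $i=1,2,3$.
\item If $\|E\|\lesssim1$ and $\Gamma+E_\Gamma\succeq\lambda^{-K}I$, then all partial derivatives of $F_a$ in $(a,G)$ of orders one to four are $\lesssim1$ on the segment from $G$ to $G+E$.
\end{enumerate}
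\end{lemma}
\begin{proof}
By \eqref{eq:rules}, $d\,\partial_a^iF_a$ is a polynomial in $(Q,\zeta)$. This gives (i). Every derivative in (ii) is a polynomial in $(P,Y,Q,\phi,\zeta/\sqrt d)$, and the first three are $\lesssim1$ on the segment. If tildes denote values at $G+xE$, $0\le x\le1$, then $\widetilde\phi-\phi=x\widetilde P(E\psi)_+$ and $(\widetilde\zeta-\zeta)/\sqrt d=x\widetilde Y\trans(E\psi)_+$. This bounds the last two.
\end{proof}

Let $\phi_t^c=(\beta^{j-1}\xi_{t,j})_{j\le L}$, so that $y_{t,0}=X_t\phi_t^c+\Sigma_0^{1/2}z_t$ at $\vt=0$. Norms of derivatives in $\vt$ are operator norms with respect to $|\cdot|$.

\begin{lemma}\label{le:good}
There is a stationary sequence of events $\cE_t\subset\mathcal B_t$, each determined by its window, such that $\PP(\cE_t^c)$ is negligible and the following hold on $\cE_t$, at $\vt=0$ and for all $|a|\le a_*$.
\begin{enumerate}
\item $\|\by_t\|^2\lesssim dv_t$ and $\|G_t-\E_\xi G_t\|\lesssim v_t/\sqrt d$.
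\item For $i=1,2$, $\|\nabla^iG_t-\E_\xi\nabla^iG_t\|\lesssim v_t\sqrt{p/d}$ and $\|\nabla^iG_t\|+\|\E_\xi\nabla^iG_t\|\lesssim v_t$.
\item $\Gamma\succeq\lambda^{-K}I$, $\|\zeta\|\lesssim1$ and $\|\phi-\phi_t^c\|\lesssim d^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $L\lesssim1$, we may treat the entries of $G_t$ separately. Part (i) follows from (T1) with $x=L$, applied given $\xi$. By Lemma~\ref{le:schatten}, the same argument bounds each coordinate of $\nabla G_t-\E_\xi\nabla G_t$ by $\widetilde O(v_t/\sqrt d)$. The conditional means are bounded by Lemma~\ref{le:schatten} and $|\E_\xi y_{t,i}\trans Uy_{t,j}|\le v_t\|U\|_*$. Since $p\lesssim d$, only the fluctuation of $\nabla^2G_t$ remains in (ii).

There are $O(p)$ vectors $e_l$ with $\|e_l\|_\infty\le C$ and $\sum_l(e_l\cdot u)^2=|u|^2$ for all $u$. To construct them, multiply the powers of the cyclic shift on $\R^{d_k}$ by the diagonal matrices formed from the real Fourier basis. After normalization, this is an orthonormal basis of $\R^{d_k\times d_k}$ with spectral norms at most $\sqrt2$. Project it onto the subspaces in \eqref{eq:chart}, and add the two scalar coordinates. The norm of a bilinear form equals the spectral norm of its matrix in the vectors $e_l$.

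Let $\mathcal Q$ be bilinear, and let $z,z'$ be independent standard Gaussian vectors. Then $\mathcal Q(z,z)-\mathcal Q(z',z')=\mathcal Q(z_+,z_-)+\mathcal Q(z_-,z_+)$, where $z_\pm=(z\pm z')/\sqrt2$ are again independent. By Jensen's inequality, it therefore suffices to bound the conditional moments of the symmetric matrix
\[
\mathbf Z=(y\trans\,\partial_{e_l}\partial_{e_{l'}}U_{ij}\,y')_{l,l'},
\]
where $y,y'$ are independent Gaussian vectors with covariances $\preceq v_tI$. Let $\mathbf Z_{l'}$ be the matrix whose $l$th column is $\partial_{e_l}\partial_{e_{l'}}U_{ij}\,y'$. Lemma~\ref{le:schatten} gives $\|\E_\xi\mathbf Z_{l'}\mathbf Z_{l'}\trans\|\lesssim v_tp$ and $\|\E_\xi\mathbf Z_{l'}\trans\mathbf Z_{l'}\|\lesssim v_td$. Given $y'$, the matrix $\mathbf Z$ is Gaussian, with $\|\E_\xi(\mathbf Z^2\mid y')\|\le v_t\sum_{l'}\|\mathbf Z_{l'}\|^2$. Two applications of (T2) with $q=L$ give $(\E_\xi\|\mathbf Z\|^L)^{1/L}\lesssim v_t\sqrt{pd}$. Markov's inequality and division by $d$ complete (ii).

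For (iii), a unit vector $w\in\R^L$ has a coordinate with $|w_j|\ge L^{-1/2}$, and $\lambda^{-K}\le|V_j|\le\|V_j\|\le\lambda^K$. By \eqref{eq:small} and Markov's inequality, $\PP_\xi(\|X_tw\|^2\le d\lambda^{-K})\le\exp(-d\lambda^{-K})$ on $\mathcal B_t$. The event $\|X_t\|>e^L$ has negligible probability. A union bound over an $e^{-2L}$-net of the sphere, of size at most $e^{CL^2}$, yields $\Gamma\succeq\lambda^{-K}I$. At $a=0$ and given the past, $\zeta\sim\mathcal N(0,I-Q)$. Moreover,
\[
\phi-\phi_t^c=d^{-1}PX_t\trans\Sigma_0^{-1/2}z_t-d^{-1/2}Y\xi_t
\]
is conditionally $\mathcal N(0,P/d)$. This proves the last two bounds at $a=0$. The formulas for $\partial_a\zeta$ and $\partial_a\phi$ extend them to $|a|\le a_*$.
\end{proof}

With probability tending to one, $\cE_1,\dots,\cE_T$ all occur and
\begin{equation}\label{eq:v}
\sum_{t\le T}v_t^6\lesssim T,\qquad\text{hence}\qquad\max_{t\le T}v_t\lesssim T^{1/6}.
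\end{equation}
We use these facts without further mention. At $\vt=0$, the first two derivatives of $\ell_t$ are bounded by $d^C(1+\|\by_t\|)^6$. Inserting $1_{\cE_t}$ therefore changes their expectations negligibly.

\subsection{Global localization}

The next proof combines Hellinger affinities with a covering argument, a standard method for likelihood ratios \citep[see][]{ws}. We apply it with the random coefficients treated as additional parameters. Let $\cL^c=T\log\det\Sigma_0+\sum_t\|z_t\|^2$.

\begin{lemma}\label{le:global}
With probability tending to one, for all $|a|\le a_*$ and all $\theta\in\Theta_{\kappa^3}$,
\[
\cL(a,0)\le\cL^c+\lambda^KT,\qquad
\cL(\theta)\ge\cL^c+\lambda^{-K}N\varrho(\theta)^2-\lambda^K(p+T).
\]
Consequently $|\widehat\vt|\lesssim r$.
\end{lemma}
\begin{proof}
We have
\[
\ell_t=\log\det\Sigma+\log\det(I+W_t\trans\Sigma^{-1}W_t)+\min_{w\in\R^L}\big\{\|\Sigma^{-1/2}(y_{t,0}-W_tw)\|^2+\|w\|^2\big\}.
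\]
The second term lies in $[0,CL\lambda]$, and the minimizer has norm at most $d^C$. The choice $w=e^{-a}\xi_t$ gives the upper bound.

For the lower bound, note that $\cL(\theta)-\cL^c\ge\min\sum_t\Psi_t$. Here the minimum is over $\|w_t\|\le d^C$, and
\begin{gather*}
\Psi_t=\log\frac{\det\Sigma}{\det\Sigma_0}+\|\Sigma^{-1/2}(\Sigma_0^{1/2}z_t+\mu_t)\|^2-\|z_t\|^2,\\
\mu_t=\sum_{j=1}^LE_{t,j}y_{t,j},\qquad E_{t,j}=\xi_{t,j}B_0^{j-1}A_0-w_{t,j}B^{j-1}A .
\end{gather*}
Fix $(\theta,w_1,\dots,w_T)$. The integral of $e^{-\Psi_t/4}$ over $z_t$ is the affinity of two Gaussian laws, namely
\[
\frac{(\det\Sigma\det\Sigma_0)^{1/4}}{\det\{(\Sigma+\Sigma_0)/2\}^{1/2}}\exp\{-\tfrac14\mu_t\trans(\Sigma+\Sigma_0)^{-1}\mu_t\}
\le\exp(-cd|\Sigma-\Sigma_0|^2-c\|\mu_t\|^2).
\]

We claim that $\sum_i\min\{1,\sigma_i(E_{t,j})^2\}\ge cd\varrho_j^2$ if $j\le2$ and $|\xi_{t,j}|\ge1$. Division by $\xi_{t,j}$ reduces the claim to $\xi_{t,j}=1$. If $|w_{t,j}|\le C$, the singular values are bounded, and the claim follows from the definition of $\varrho_j$. Next, $|B^{j-1}A|\ge c$ and $\|B^{j-1}A\|\le C$, so at least $cd$ singular values of $B^{j-1}A$ exceed $c$. If $|w_{t,j}|>C$ with $C$ large, Weyl's inequality shows that at least $cd$ singular values of $E_{t,j}$ exceed one. Since $\varrho_j\le C$, the claim holds in this case too.

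With probability tending to one, all the $\mathcal B_t$ occur and, for $j=1,2$, at least $T/4$ of the $|\xi_{t,j}|$ exceed one. On this event, \eqref{eq:small} and H\"older's inequality over the residue classes modulo $L+1$ give
\[
\E_\xi\exp\Big\{-\frac{\sum_t\Psi_t}{4(L+1)}\Big\}\le\prod_t(\E_\xi e^{-\Psi_t/4})^{1/(L+1)}\le\exp\{-\lambda^{-K}N\varrho(\theta)^2\}.
\]
With probability tending to one, $\sum_t\Psi_t$ and $N\varrho^2$ are $d^C$-Lipschitz in $(\theta,w_1,\dots,w_T)$. A net of sufficiently small polynomial mesh has logarithmic cardinality at most $C\lambda(p+TL)$. Markov's inequality and a union bound give the lower bound. The last assertion follows from $\cL(\widehat\theta)\le\cL(0,0)$ and Proposition~\ref{pr:id}.
\end{proof}

\subsection{Local behavior of the criterion}

\begin{lemma}\label{le:cubic}
Fix $K_0$. Uniformly in $|a|\le a_*$, $|\vt|\le\lambda^{K_0}r$ and the directions $u,u',w$,
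\[
|\partial_u\partial_{u'}\partial_w\cL(a,\vt)|\lesssim N|u||u'|\|w\|_\infty .
\]
\end{lemma}
\begin{proof}
Lemmas~\ref{le:schatten} and~\ref{le:good} give
\begin{equation}\label{eq:Gexp}
\|G_t(\vt)-G_t-\nabla G_t[\vt]\|\lesssim v_t\|\vt\|_\infty^2 .
\end{equation}
Thus $\|G_t(\vt)-G_t\|\lesssim T^{1/6}(r+\bar dr^2)$, which is polynomially small by \eqref{eq:num}. Hence Lemma~\ref{le:F}(ii) applies between $G_t$ and $G_t(\vt)$.

Normalize $|u|=|u'|=\|w\|_\infty=1$. An entry of a derivative of $G_t(\vt)$ has the form $d^{-1}y\trans Uy'$, where $y,y'$ are blocks of $\by_t$. If the derivative involves exactly one of $u,u'$, we use $|y\trans Uy'|\le\|y\|\|Uy'\|$. If it involves both, we use
\[
2|y\trans Uy'|\le y\trans(UU\trans)^{1/2}y+(y')\trans(U\trans U)^{1/2}y'.
\]
By Lemma~\ref{le:schatten}, the matrices $U\trans U$ in the first case and the two square roots in the second have trace $\lesssim d$ and spectral norm $\lesssim\bar d$. Add all of them, each in its diagonal block, to form a deterministic matrix $\mathbf M\succeq0$ with the same bounds. Put $q_t=\by_t\trans\mathbf M\by_t/d$.

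A derivative of $G_t(\vt)$ is then $\lesssim v_t$, $\lesssim(v_tq_t)^{1/2}$ or $\lesssim q_t$, according as it involves neither, one or both of $u,u'$. The third derivative of $\log\det\Sigma$ is $\lesssim d$ by Lemma~\ref{le:schatten}. The chain rule in \eqref{eq:F} gives
\[
|\partial_u\partial_{u'}\partial_w\cL|\lesssim N+\sum_tv_t^2\,\by_t\trans\mathbf M\by_t .
\]
Given $\xi$, the last sum is a nonnegative quadratic form in the $z$'s. By \eqref{eq:v}, its trace is $\lesssim d\sum_tv_t^3\lesssim N$ and its spectral norm is $\lesssim\bar d\max_tv_t^3\lesssim\bar d\sqrt T$. By (T1) with $x=\lambda^2p$ and \eqref{eq:num}, the sum is $\lesssim N$ outside an event of conditional probability $2e^{-\lambda^2p}$.

The matrix $\mathbf M$ is $d^C$-Lipschitz in $(\vt,u,u',w)$, because the matrix absolute value is Lipschitz in Frobenius norm. A union bound over a net of size $e^{C\lambda p}$ makes the bound uniform.
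\end{proof}

Let $\cJ_{aa}$, $\cJ_{a\vt}$ and $\cJ_{\vt\vt}$ be the blocks of $\cJ_0$, and define
\[
\widehat J(a)=\frac1N\sum_t1_{\cE_t}\nabla^2\ell_t(a,0),\qquad J_\xi(a)=\E_\xi\widehat J(a),\qquad J=\cJ_{\vt\vt}/d .
\]

\begin{lemma}\label{le:hess}
Uniformly in $|a|\le a_*$,
\[
\|\widehat J(a)-J_\xi(a)\|\lesssim\eps,\qquad\|\partial_aJ_\xi(a)\|\lesssim1,\qquad\|J_\xi(a)-J\|\lesssim T^{-1/2}+|a| .
\]
With probability tending to one, the eigenvalues of $\widehat J(a)$, $J_\xi(a)$ and $J$ lie in $[\lambda^{-K},\lambda^K]$ for all such $a$.
\end{lemma}
\begin{proof}
Let $\Phi_t$ be either
\[
1_{\cE_t}\big\{d^{-1}\nabla^2\log\det\Sigma+F_a'(G_t)[\nabla^2G_t]+F_a''(G_t)[\nabla G_t,\nabla G_t]\big\}
\]
or its derivative in $a$. By Lemmas~\ref{le:schatten}--\ref{le:good}, $\|\Phi_t\|\lesssim v_t^2$. This gives the upper eigenvalue bounds and the bound on $\partial_aJ_\xi$. Lemma~\ref{le:avg} and Jensen's inequality give $\|J_\xi(0)-J\|\lesssim T^{-1/2}$, and the third bound follows.

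Let $\Phi_t^*$ and $\cE_t^*$ be computed from the same $\xi$ and an independent copy of the $z$'s. On $\cE_t\cap\cE_t^*$ we have $\|\Phi_t-\Phi_t^*\|\lesssim v_t^3\sqrt{p/d}$. For $v_t\le\sqrt d$, this follows from Lemma~\ref{le:good} and from Lemma~\ref{le:F}(ii) on the segment between the two Gram matrices. For $v_t>\sqrt d$, it follows from $v_t^2\le v_t^3/\sqrt d$. By H\"older's inequality, the complement of $\cE_t\cap\cE_t^*$ contributes negligibly to $\E\|\Phi_t-\Phi_t^*\|^2$. Since $\E v_t^6\lesssim1$, we get $\E\|\Phi_t-\E_\xi\Phi_t\|^2\lesssim p/d$. Lemma~\ref{le:avg} now proves the first bound.

For the lower eigenvalue bound, take any $\vt$ with $|\vt|=\lambda^{K_0}r$. Proposition~\ref{pr:id} gives $\varrho(a,\pm\vt)\ge c|\vt|$. Since $Nr^2\ge p+T$, Lemma~\ref{le:global} yields, for $K_0$ large,
\[
\cL(a,\vt)+\cL(a,-\vt)-2\cL(a,0)\ge\lambda^{-K}N|\vt|^2 .
\]
By Lemma~\ref{le:cubic}, the left side equals $N\vt\trans\widehat J(a)\vt+\widetilde O(N|\vt|^2\|\vt\|_\infty)$, and $\|\vt\|_\infty$ is polynomially small. Thus $\widehat J(a)\succeq\lambda^{-K}I$. The bounds already proved carry this over to $J_\xi(a)$ and, since $T\ge\lambda^{K_*}$, to $J$.
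\end{proof}

Let $s_t(a)=\nabla\ell_t(a,0)$ and $S(a)=\sum_ts_t(a)$. By \eqref{eq:rules},
\[
s_t(a)=\nabla\log\det\Sigma+d\,\psi\trans\nabla G_t\,\psi+\Tr(P\nabla\Gamma).
\]
Define $s_t^c$ by replacing $\phi$ with $\phi_t^c$ and omitting the last term, and let $S^c=\sum_ts_t^c$. This is the score that would be used if $\xi$ were observed. With a dot denoting $\partial_u$ at $\vt=0$,
\begin{equation}\label{eq:sc}
u\cdot s_t^c=\Tr(\Sigma_0^{-1}\dot\Sigma)-z_t\trans\Sigma_0^{-1/2}\dot\Sigma\Sigma_0^{-1/2}z_t-2z_t\trans\Sigma_0^{-1/2}\dot X_t\phi_t^c .
\end{equation}
These variables are martingale differences, also given $\xi$, and $\E(u\cdot s_t^c)^2\lesssim d|u|^2$. Finally, let $b_t=1_{\cE_t}\partial_as_t(0)$ and $b=\sum_tb_t$.

\begin{lemma}\label{le:score}
The following hold uniformly in $|a|\le a_*$.
\begin{enumerate}
\item $|S(0)-S^c|\lesssim\sqrt N$ and $|S(a)-S(0)|\lesssim|a|(\sqrt N+T)$.
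\item $|b_t|\lesssim\sqrt d\,v_t$, $|\E b_t|+|\cJ_{a\vt}|\lesssim1$ and $|b|\lesssim\sqrt N+T$.
\item $\cL(a,0)-\cL(0,0)\ge cTa^2-\widetilde O(\sqrt T|a|)$ and $\partial_a^2\cL(a,0)=T\cJ_{aa}+\widetilde O(\sqrt T+T|a|)$.
\item $\cJ_{aa}=2\lambda/\log(1/\beta)+O(\log\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $H=H_t^\circ(a,0)$ and $W=W_t(a,0)$. Then $H-H_t^\circ(0,0)=(1-e^{-2a})WW\trans$. For a derivative $\partial$ in any direction,
\begin{equation}\label{eq:mean}
\E\{\partial\ell_t(a,0)\mid\text{past}\}=(1-e^{-2a})\Tr(W\trans H^{-1}\,\partial H\,H^{-1}W).
\end{equation}
For $\partial=\partial_u$, differentiate $I-Q=W\trans H^{-1}W$ and use $H^{-1}W=\Sigma_0^{-1}X_tY/\sqrt d$. The trace in \eqref{eq:mean} then equals
\[
2d^{-1}\Tr(P\dot X_t\trans\Sigma_0^{-1}X_t)-\Tr(Y\trans\dot\Gamma Y).
\]
We have $\|Y\|^2\le\|P\|\le Cd$ always, and $\|P\|\lesssim1$ on $\cE_t$, so $\E\|P\|^2\lesssim1$. By Lemma~\ref{le:schatten}, $d^{-1}\|\dot X_t\|_F\|X_t\|_F$ and $\|\dot\Gamma\|$ have $\mathbb L_2$ norms $\lesssim|u|$. Hence $|\E s_t(a)|\lesssim|a|$. Differentiation at $a=0$ bounds $\cJ_{a\vt}$ and $\E b_t$.

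On $\cE_t$, Lemmas~\ref{le:F}(i) and~\ref{le:good} bound $|s_t(0)-s_t^c|$, $|\partial_as_t|$ and $|\partial_a^2s_t|$ by $\widetilde O(\sqrt d\,v_t)$. By Lemma~\ref{le:avg}, the centered sums of $1_{\cE_t}\{s_t(0)-s_t^c\}$ and of $1_{\cE_t}\partial_as_t(a)$ are $\widetilde O(\sqrt N)$, uniformly in $a$. Integrating the second sum in $a$ and adding the means proves (i) and (ii).

For $\partial=\partial_a$, the trace in \eqref{eq:mean} is $2\Tr\{(I-Q)^2\}$. On $\cE_t$ we have $\lambda^{-K}D^2\preceq D\Gamma D\preceq\lambda^Kv_tD^2$. The $j$th largest eigenvalue $\nu_j$ of $D\Gamma D$ is therefore within a factor $\lambda^Kv_t$ of $d\beta^{2(j-1)}$, and
\[
\Tr\{(I-Q)^2\}=\sum_j\Big(\frac{\nu_j}{1+\nu_j}\Big)^2=\frac{\lambda}{2\log(1/\beta)}+O(\log\lambda+\log v_t).
\]
This trace never exceeds $L$, and $\E\log v_t=O(\log\lambda)$. Taking expectations proves (iv), and shows that $a\,\E\partial_a\ell_t(a,0)\ge ca^2$. On $\cE_t$, the first three $a$-derivatives of $\ell_t(a,0)$ are $\lesssim1$ by Lemma~\ref{le:F}(i). Lemma~\ref{le:avg} and integration in $a$ give (iii).
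\end{proof}

The next lemma shows that a $\xi$-measurable linear transformation of $S^c$ is spread evenly over the parameter space.

\begin{lemma}\label{le:deloc}
Let $\Lambda=\Lambda(a)$ be $\xi$-measurable matrices, indexed by a deterministic subinterval of $[-a_*,a_*]$, with $\sup_a\|\Lambda\|\lesssim1$ and $\sup_a\|\partial_a\Lambda\|\lesssim d$. Let $u$ be a deterministic unit vector. Uniformly in $a$ and in $1\le t,t'\le T$,
\begin{enumerate}
\item $\|\Lambda S^c\|_\infty\lesssim\sqrt{pN}$ and $|u\cdot\Lambda S^c|\lesssim\sqrt N$;
\item $\|\nabla G_t[\Lambda s_{t'}^c]\|\lesssim v_t\sqrt{v_{t'}}\,(\sqrt d+p)$;
\item $\sum_t\|\nabla G_t[\Lambda S^c]\|^2\lesssim TN$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\xi$ such that all the $\mathcal B_t$ occur and \eqref{eq:v} and the bounds on $\Lambda$ hold. By \eqref{eq:sc} and Lemma~\ref{le:schatten}, $w\cdot s_t^c$ is a centered quadratic form in the $z$'s of its window. Its Frobenius norm is $\lesssim|w|(dv_t)^{1/2}$ and its spectral norm is $\lesssim|w|(\bar dv_t)^{1/2}$. Split a set $\mathcal T$ of times into residue classes modulo $L+1$ and apply (T1). Since $\bar d^{\,2}\lesssim d$, we obtain, for $1\le x\le\lambda^2\bar d$,
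\begin{equation}\label{eq:tail}
\PP_\xi\Big\{\Big|w\cdot\sum_{t\in\mathcal T}s_t^c\Big|>\lambda^K|w|\Big(xd\sum_{t\in\mathcal T}v_t\Big)^{1/2}\Big\}\le2e^{-x}.
\end{equation}
Here $w$ may depend on $\xi$ and on the $z$'s outside the windows of $\mathcal T$. It suffices to consider $a$ in a grid of $d^C$ points. With $x=\lambda^2$, \eqref{eq:tail} holds simultaneously for any $d^C$ choices of $(w,\mathcal T)$. This gives the second part of (i). Applied to an orthonormal basis, it also gives $|s_{t'}^c|\lesssim(pdv_{t'})^{1/2}$.

For unit vectors $f,f'\in\R^{d_k}$, the functional $h\mapsto f\trans hf'$ has norm $\sqrt{d_k}$ with respect to $|\cdot|$. Take $x=\lambda^2\bar d$ and a union bound over two $1/4$-nets of the sphere, each of size at most $9^{d_k}$. Each block of $\Lambda S^c$ then has spectral norm $\lesssim\bar d\sqrt N$. This proves (i).

For (ii), split $\nabla G_t$ into $\E_\xi\nabla G_t$ and the remainder. The first part is $\xi$-measurable and contributes $\widetilde O\{v_t(dv_{t'})^{1/2}\}$ by \eqref{eq:tail}. The remainder contributes $\widetilde O(v_t\sqrt{p/d}\,|s_{t'}^c|)$ by Lemma~\ref{le:good}(ii).

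For (iii), split $S^c$ into the terms with $|t'-t|>L$ and the others. Given $\xi$, the first group is independent of $\nabla G_t$, so it contributes $\widetilde O(v_t\sqrt N)$ by \eqref{eq:tail}. The other terms, at most $2L+1$ in number, are covered by (ii), where $\sqrt d+p\lesssim\sqrt N$. Square, sum over $t$ and use \eqref{eq:v}.
\end{proof}

\subsection{Proofs of the main results}

Write $\delta=\widehat\vt$, $\Pi(a)=J_\xi(a)^{-1}$ and $\delta^c=-\Pi(\widehat a)S^c/N$.

\begin{proof}[Proof of Theorem~\ref{th:rate}]
\emph{Step 1: a bound on $\delta$ in terms of $\widehat a$.}
By Lemma~\ref{le:global} and \eqref{eq:num}, $\bar d^{\,1/2}|\delta|$ is polynomially small. All constraints of $\Theta_\kappa$ are therefore slack at $\widehat\theta$, except possibly the one on $|A|$, which involves only $a$. Hence $\nabla\cL(\widehat a,\delta)=0$. Taylor's formula and Lemmas~\ref{le:cubic} and~\ref{le:hess} give
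\begin{equation}\label{eq:taylor}
|\delta+\Pi(\widehat a)S(\widehat a)/N|\lesssim|\delta|(\eps+\|\delta\|_\infty).
\end{equation}
By Lemma~\ref{le:score}(i),
\[
|\delta-\delta^c|\lesssim N^{-1/2}+|\widehat a|/d+|\delta|(\eps+\|\delta\|_\infty).
\]
Lemma~\ref{le:deloc}(i) gives $\|\delta^c\|_\infty\lesssim\eps$. Insert both bounds in $\|\delta\|_\infty\le\|\delta^c\|_\infty+\bar d^{\,1/2}|\delta-\delta^c|$ and absorb the polynomially small multiple of $\|\delta\|_\infty$. This proves the first of the bounds
\begin{equation}\label{eq:boot}
\|\delta\|_\infty\lesssim\eps+\bar d^{\,1/2}|\widehat a|/d,\qquad
|\delta-\delta^c|+\|\delta\|_\infty^2\lesssim N^{-1/2}+|\widehat a|/d .
\end{equation}
The second follows from the first, because $|\delta|\le C\|\delta\|_\infty$ and $\eps^2\lesssim N^{-1/2}$.

\emph{Step 2: a bound on $\widehat a$.}
Let $E_t=G_t(\delta)-G_t$ and $\tau^2=(d/T)\sum_t\|E_t\|^2$. By \eqref{eq:Gexp} and \eqref{eq:boot},
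\[
\|E_t\|\lesssim\|\nabla G_t[\delta^c]\|+v_t(N^{-1/2}+|\widehat a|/d).
\]
Lemma~\ref{le:deloc}(iii) then gives $\tau\lesssim T^{-1/2}+|\widehat a|/\sqrt d$. Put $\chi(a)=\partial_a\cL(a,\delta)-\partial_a\cL(a,0)$. A second-order expansion in $G$ and Lemma~\ref{le:F} show that, uniformly in $a$,
\begin{equation}\label{eq:chi}
|\chi(a)|+|\partial_a\chi(a)|\lesssim\sum_t(\sqrt d\|E_t\|+d\|E_t\|^2)\le T(\tau+\tau^2).
\end{equation}
The point $(0,\delta)$ belongs to $\Theta_\kappa$. By Lemma~\ref{le:score}(iii),
\[
0\ge\cL(\widehat a,\delta)-\cL(0,\delta)=\cL(\widehat a,0)-\cL(0,0)+\int_0^{\widehat a}\chi
\ge cT\widehat a^2-\lambda^K|\widehat a|\big(\sqrt T+T|\widehat a|/\sqrt d\big).
\]
Thus $|\widehat a|\lesssim T^{-1/2}$. Substituting back, we obtain
\begin{equation}\label{eq:final}
\|\delta\|_\infty\lesssim\eps,\qquad|\delta-\delta^c|\lesssim N^{-1/2},\qquad\tau\lesssim T^{-1/2}.
\end{equation}
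The bounds for the global matrices follow from \eqref{eq:chart}.
\end{proof}

Since $T\ge\lambda^{K_*}$, we have $\widehat a\xrightarrow{p}0$. Hence $\widehat\theta$ is an interior minimizer with probability tending to one.

\begin{proof}[Proof of Theorem~\ref{th:an}]
By Lemma~\ref{le:hess} and $\sqrt T\le d$, Lemma~\ref{le:deloc} applies to $\Lambda(a)=\sqrt T\{\Pi(a)-J^{-1}\}$ on the interval $|a|\le\lambda^KT^{-1/2}$. This interval contains $\widehat a$ with probability tending to one.

\emph{Step 1: expansion of $\delta$.}
Write
\[
\Pi(\widehat a)S(\widehat a)-J^{-1}S(0)=T^{-1/2}\Lambda(\widehat a)S^c+T^{-1/2}\Lambda(\widehat a)\{S(\widehat a)-S^c\}+J^{-1}\{S(\widehat a)-S(0)\}.
\]
Apply Lemma~\ref{le:deloc}(i) to the first term and Lemma~\ref{le:score}(i) to the other two. The right side of \eqref{eq:taylor} is $\lesssim p/N$. Hence, for a deterministic unit vector $u$,
\begin{equation}\label{eq:bah1}
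\sqrt N\,u\cdot\delta=-N^{-1/2}u\cdot J^{-1}S(0)+\widetilde O(\omega).
\end{equation}

\emph{Step 2: $|b\cdot\delta|\lesssim\sqrt T\omega$.}
Note that $\sqrt T\omega=p/\sqrt d+1+\sqrt{T/d}$. Decompose
\[
\delta=(\delta-\delta^c)-T^{-1/2}\Lambda(\widehat a)S^c/N-J^{-1}S^c/N .
\]
By Lemma~\ref{le:score}(ii) and \eqref{eq:final}, the first term contributes $\widetilde O(1+\sqrt{T/d})$ to $b\cdot\delta$. Lemma~\ref{le:F}(i) gives $|b_t\cdot w|\lesssim\sqrt d\,\|\nabla G_t[w]\|$ for all $w$. By Lemma~\ref{le:deloc}(iii) and the Cauchy--Schwarz inequality, the second term contributes $\widetilde O(1)$. For the third, write
\[
b\cdot J^{-1}S^c=T\,\E b_1\cdot J^{-1}S^c+\sum_{t,t'}Z_{t,t'},\qquad Z_{t,t'}=(b_t-\E b_t)\cdot J^{-1}s_{t'}^c .
\]
The first summand is $\widetilde O(T\sqrt N)$. By Lemma~\ref{le:deloc}(ii) and $\E(\E b_1\cdot J^{-1}s^c_{t'})^2\lesssim d$, the pairs with $|t-t'|\le L$ contribute $\widetilde O\{T\sqrt d(\sqrt d+p)\}$.

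If $|t-t'|>L$, the two factors of $Z_{t,t'}$ are independent and centered, so $\E Z_{t,t'}^2\lesssim d\,\E|b_t|^2\lesssim d^2$. Two such terms are uncorrelated unless each index of one lies within $L$ of an index of the other. Each term is therefore correlated with at most $(4L+2)^2$ terms, and their sum is $\widetilde O(Td)$. Division by $N$ completes the step.

\emph{Step 3: expansion of $\widehat a$.}
By Lemma~\ref{le:F}, \eqref{eq:Gexp} and \eqref{eq:final},
\[
\chi(0)=b\cdot\delta+\widetilde O(T\sqrt d\,\eps^2+T\tau^2)=\widetilde O(\sqrt T\omega).
\]
By \eqref{eq:chi}, $\chi(\widehat a)=\chi(0)+\widetilde O(1)$. The first-order condition is $\partial_a\cL(\widehat a,0)+\chi(\widehat a)=0$. With Lemma~\ref{le:score}(iii)--(iv), it gives
\begin{equation}\label{eq:bah2}
\sqrt T\,\widehat a=-T^{-1/2}\cJ_{aa}^{-1}\partial_a\cL(0,0)+\widetilde O(\omega).
\end{equation}

\emph{Step 4: the limit.}
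By Lemma~\ref{le:score}(ii), $\bar\cJ=\Delta^{-1}\cJ_0\Delta^{-1}$ differs from $\diag(\cJ_{aa},J)$ by $\widetilde O(d^{-1/2})$. With Lemmas~\ref{le:hess} and~\ref{le:score}(iv), this gives the eigenvalue bounds. For a deterministic unit vector $w$, \eqref{eq:bah1} and \eqref{eq:bah2} yield
\[
\sqrt T\,w\trans\Delta\widehat\theta=-\frac1{\sqrt T}\sum_tZ_t+\widetilde O(\omega),\qquad
Z_t=w\trans\bar\cJ^{-1}\Delta^{-1}\partial_\theta\ell_t(\theta_0).
\]
Here the replacement of the block-diagonal matrix by $\bar\cJ$ changes the normalized sum by a variable of variance $\lesssim1/d$. The $Z_t$ are stationary martingale differences with variance $\sigma^2=2w\trans\bar\cJ^{-1}w\ge\lambda^{-K}$.

Given the past, $\partial\ell_t(\theta_0)$ is a centered Gaussian quadratic form with variance $2\|H^{-1/2}\partial H\,H^{-1/2}\|_F^2$, where $H=H_t^\circ(\theta_0)$. This variance is at most $8L$ for $\partial=\partial_a$. It is at most $C(\|\dot\Sigma\|_F^2+\|\dot W_t\|_F^2)$ for $\partial=\partial_u$. The fourth moment of such a form is at most $15$ times its squared variance. Lemma~\ref{le:schatten} therefore gives $\E Z_t^4\lesssim1$. By Lemma~\ref{le:avg}, the average of the conditional variances of the $Z_t$ is $\sigma^2+\widetilde O(T^{-1/2})$.

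For $K_*$ large, $\lambda^K\omega\to0$. The variables $Z_t/(\sigma\sqrt T)$ then satisfy Lyapunov's condition, and the sum of their conditional variances tends to one in probability. The martingale central limit theorem \citep[Corollary~3.1]{hh} proves (i). Finally, $(\cJ_0^{-1})_{aa}\cJ_{aa}\to1$, so (ii) follows from Lemma~\ref{le:score}(iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:var}]
By the eigenvalue bounds on $\bar\cJ$, whose proof did not use \eqref{eq:cond}, it suffices to show that
\[
\|\Delta^{-1}(\widehat\cJ_T-\cJ_0)\Delta^{-1}\|\lesssim T^{-1/4}+d^{-1/2}.
\]
For the $(\vt,\vt)$ block, this follows from Lemmas~\ref{le:cubic} and~\ref{le:hess} and $\eps\lesssim T^{-1/2}$. For the $(a,a)$ entry, it follows from Lemma~\ref{le:score}(iii) and \eqref{eq:chi}. The mixed derivative is
\[
\partial_a\nabla\cL(\widehat a,\delta)=d\sum_t\partial_aF'_{\widehat a}\{G_t(\delta)\}[\nabla G_t(\delta)] .
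\]
By Lemma~\ref{le:F}, the first factor differs from its value at $\theta_0$ by $\widetilde O(\|E_t\|+|\widehat a|/\sqrt d)$. By Lemma~\ref{le:schatten} and \eqref{eq:num}, $\|\nabla G_t(\delta)-\nabla G_t\|\lesssim v_t\bar d^{\,1/2}\eps\lesssim v_tT^{-1/4}$. The mixed derivative is therefore $b+\widetilde O(T^{3/4}\sqrt d)$. Divide by $T\sqrt d$ and apply Lemma~\ref{le:score}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $\mathcal R=\cL(\theta_0)-\cL(\widehat\theta)\ge0$ and $\mathcal Q(\theta)=\sum_ty_{t,0}\trans H_t^\circ(\theta)^{-1}y_{t,0}$. The variable $\mathcal Q(\theta_0)$ is chi-square with $N$ degrees of freedom. The map $(\Omega,A)\mapsto(x^2\Omega,xA)$ multiplies $H_t^\circ$ by $x^2$, so the first-order conditions give $\mathcal Q(\widehat\theta)=N$. By \eqref{eq:rules} and \eqref{eq:final}, the sum $\sum_t\log\det(I+D\Gamma D)$ changes by $\widetilde O(T|\widehat a|+\sum_t\|E_t\|)=\widetilde O(\sqrt T)$ between $\theta_0$ and $\widehat\theta$. Hence
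\begin{equation}\label{eq:LR}
\sqrt N\{f(\widehat\theta)-f(\theta_0)\}=\frac{\mathcal Q(\theta_0)-N}{\sqrt N}-\frac{\mathcal R}{\sqrt N}+\widetilde O(d^{-1/2}).
\end{equation}
Lemma~\ref{le:score}(iii) gives $\cL(0,0)-\cL(\widehat a,0)\lesssim1$. An expansion around $\delta$ gives $\cL(\widehat a,0)-\cL(\widehat a,\delta)\lesssim N|\delta|^2$. Thus $\mathcal R\lesssim p$, which proves the first assertion.

Now let $\nu=p/\sqrt N\to\infty$, and recall that $\nu^2\le\lambda$. Let $S_\Omega$ and $S_\Omega^c$ be the projections of $S(0)$ and $S^c$ onto the coordinates of $\Omega$. There are at least $cp$ such coordinates. For a direction $u$ among them, we have $\dot X_t=0$, $\dot\Omega=\dot\Sigma-B_0\dot\Sigma B_0\trans$ and $|\dot\Omega|\asymp|u|$. Hence $|\dot\Sigma|\asymp|u|$. It follows that $u\trans Ju\le C|u|^2$ and, by \eqref{eq:sc}, that $\E|S_\Omega^c|^2\asymp pN$.

By (T3), $|S_\Omega^c|^2\ge pN/\sqrt\nu$ with probability tending to one. Since $|S_\Omega-S_\Omega^c|\lesssim\sqrt N$ and $p\ge cd^{2/m}$, we also have $|S_\Omega|^2\ge pN/(2\sqrt\nu)$. Evaluate $\cL$ at $(0,-c'S_\Omega/N)$ for a small constant $c'$. Lemmas~\ref{le:cubic} and~\ref{le:hess} give $\mathcal R\ge c|S_\Omega|^2/N$. Thus $\mathcal R/\sqrt N\ge c\sqrt\nu$ with probability tending to one, and \eqref{eq:LR} proves the second assertion.
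\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spill}]
Both functionals are invariant under rescaling of $M_k$. They are therefore functions of $M_{k0}+h$, where $h=h_k^M$, and their gradients at $h=0$ are orthogonal to $M_{k0}$. For the first functional,
\[
f_1(\theta)-f_1(\theta_0)=\frac{h_{ij}-f_1(\theta_0)h_{11}}{(M_{k0})_{11}+h_{11}} .
\]
Thus $|\nabla f_1(\theta_0)|\asymp\sqrt{d_k}$, and $f_1(\widehat\theta)-f_1(\theta_0)=\{1+\widetilde O(\eps)\}\nabla f_1(\theta_0)\cdot\delta$.

For the second, $|\nabla f_2(\theta_0)|=2[f_2(\theta_0)\{1-f_2(\theta_0)\}]^{1/2}/|M_{k0}|\asymp1$, and the second derivative is bounded near $h=0$. The linearization error is therefore $\widetilde O(p/N)=\widetilde O(\omega/\sqrt N)$.

In both cases $|\nabla f_l(\widehat\theta)-\nabla f_l(\theta_0)|\lesssim\eps|\nabla f_l(\theta_0)|$. The conclusions follow from Theorem~\ref{th:an}(i), with $w=\partial_\theta f_l(\theta_0)$, and Corollary~\ref{co:var}.
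\end{proof}

\end{document}
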